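\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathfrak{T}}

\title{Worst-case Deadlines and Speed Limits for\\ Time-constrained Robot Navigation among Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which deadlines can be guaranteed to a fully actuated robot with bounded acceleration and enough input authority to reject its disturbances. The robot moves among known, disjoint, ball-shaped Regions of Interest (RoI) in a cube of $\R^n$, $n\ge2$. First, we show that visiting $k$ goals while avoiding $m\ge k$ unsafe regions takes worst-case time of order exactly $k^{1-1/n}m^{1/(2n)}$. Then, we consider regions of radius at most $\rho$ whose centers are at least $g$ apart. A robot with acceleration $a$ can cross every such workspace at a cruising speed of order $\sqrt{ag}\,(g/\rho)^{n-1}$, if its velocity constraint permits. This is optimal up to a constant in the plane, and up to a factor $\log(g/\rho)$ for $n\ge3$. Finally, in the plane, we determine the joint dependence of the transition time on $m$, $g$ and $\rho$ up to logarithmic factors. The upper bounds are attained by tube-based feedback, and the lower bounds hold for every controller.
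\end{abstract}

\section{Introduction}

A \emph{timed specification} is useful only if the robot can meet its deadlines. Nikou and Dimarogonas \cite{ND} enforce specifications in \emph{Metric Interval Temporal Logic (MITL)} for a disturbed second-order robot among ball-shaped RoI; see \cite{NHD} for later experiments. A tube-based predictive controller takes the robot from one region to another without touching a third, and the durations of these transitions become the weights of a finite transition system. The durations are found by running the controller, whose first optimization problem is assumed to be feasible. The geometric hypothesis of \cite{ND} is that the robot fits between any two regions. We ask how small the durations can be made, by any controller, under this hypothesis and under quantitative forms of it.

For a robot limited only in \emph{velocity}, going around disjoint balls costs at most a factor $\pi/2$; finer questions of this kind go back to Fejes T\'oth \cite{FT}. For a robot limited in \emph{acceleration}, the optimal time in a given workspace can be approximated \cite{DXCR}, but less is known about its size. Without obstacles, Savla, Bullo and Frazzoli \cite{SBF} visit $k$ points in time $O(k^{1-1/(2n)})$ by stopping at each, and they show that random points can be visited faster for $n=2,3$. Adler, Gal and Karaman \cite{AGK} obtain worst-case tour bounds for driftless vehicles. With obstacles, the closest work that we know is by Karaman and Frazzoli \cite{KF}, who establish a critical flight speed in a random planar forest for a vehicle with bounded lateral velocity. Worst-case forests have been studied for straight lines of sight \cite{Bishop,SW}. We know of no earlier matching bounds for an accelerating robot in a worst-case workspace.

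Let the robot have acceleration of order $a$ (Assumptions \ref{as:J} and \ref{as:a} below), and let the RoI lie in a cube of side $D$. Leaving out the term due to the velocity constraint, our contribution is threefold:
\begin{itemize}
\item for $k$ goals and $m\ge k$ unsafe regions of arbitrary radii, the worst-case optimal deadline has order $k^{1-1/n}m^{1/(2n)}\sqrt{D/a}$ (Theorem \ref{th:count}). It is attained by rest-to-rest transitions, so in this range an abstraction of the type used in \cite{ND} is worst-case optimal up to a constant;
\item if the radii are at most $\rho$ and the centers are $g$ apart, the additional time for one transition is at most of order $(\rho/g)^{n-1}m^{1/(2n)}\sqrt{D/a}$. In the plane, the minimum of this and $\sqrt{m\rho/a}$, added to the obstacle-free time, is the true worst case up to logarithms (Theorem \ref{th:sparse});
\item if $m$ is unrestricted, the worst-case cruising speed has order
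\begin{equation}\label{eq:V}
V\coloneqq\sqrt{ag}\,(g/\rho)^{n-1},
\end{equation}
exactly for $n=2$ and up to a factor $\log(g/\rho)$ for $n\ge3$ (Theorem \ref{th:speed}).
\end{itemize}

The exponent in \eqref{eq:V} lies between two natural guesses. In the plane, swerving around one region at a time gives the speed $\sqrt a\,g/\rho^{1/2}$, while a random workspace allows $\sqrt a\,g^2/\rho^{3/2}$ up to a logarithm. The worst case is their geometric mean. It occurs when the regions are placed on large concentric circles: a fast robot moves almost in a straight line, so it grazes one of the circles, and a sparse row is impassable at a grazing angle.

Section \ref{sec:not} fixes the notation and Section \ref{sec:prob} states the problem. The results are proved in Section \ref{sec:main} and compared with random workspaces in Section \ref{sec:rand}. Section \ref{sec:con} lists what remains open.

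\section{Notation and Preliminaries}\label{sec:not}

The Euclidean norm is $\|\cdot\|$, and $\B(y,r)$ is the closed ball with center $y$ and radius $r$. The symbol $\ominus$ is the Pontryagin difference. We write $|P|$ for the cardinality of a finite set and $|e|$ for the length of a segment. A set is \emph{$g$-separated} if its distinct points are at least $g$ apart. Second derivatives refer to functions with Lipschitz first derivative and are understood almost everywhere. The constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, depend only on $n\ge2$ and on the ratio $A/a$ of Assumption \ref{as:a}.

We use the existence of uniformly discrete dense forests.

\begin{proposition}[Solomon and Weiss \cite{SW}]\label{pr:SW}
For every $n\ge2$ there is a $1$-separated set $Y\subset\R^n$ with the following property. For every $\varepsilon>0$ there is a length such that all segments of that length pass within distance $\varepsilon$ of $Y$.
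\end{proposition}

\section{Problem Formulation}\label{sec:prob}

\subsection{System Model}

As in \cite{ND}, the robot obeys
\begin{equation}\label{eq:sys}
\dot\chi=v,\qquad \dot v=f(\chi,v,u)+d,\qquad \|d\|\le\widetilde d,
\end{equation}
with $\chi\in\mathcal W$, $\|v\|\le\nu$ and $u\in\mathcal U$. The sets $\mathcal W,\mathcal U\subset\R^n$ are compact and convex. The workspace $\mathcal W$ contains the $D$-neighborhood of the cube $\mathcal C\coloneqq[0,D]^n$.

\begin{assumption}\label{as:J}
The function $f$ is continuously differentiable. At all admissible points, the symmetric part of $\partial f/\partial u$ is at least $\underline J I_n$, where $\underline J>0$.
\end{assumption}

\begin{assumption}\label{as:a}
There are $0<a\le A$ and $\sigma>\widetilde d/\underline J$ such that, at all admissible $(\chi,v)$,
\[
\B(0,a)\subseteq f\big(\chi,v,\mathcal U\ominus\B(0,\sigma)\big),\qquad f(\chi,v,\mathcal U)\subseteq\B(0,A).
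\]
\end{assumption}

Assumption \ref{as:J} is taken from \cite{ND}. Assumption \ref{as:a} replaces the feasibility hypothesis made there. It says that acceleration $a$ remains available after some input has been set aside for the disturbance.

\begin{definition}
A \emph{layout} is a finite family of pairwise disjoint closed balls in $\mathcal C$. One of them is the \emph{start}, some are \emph{goals}, and the others are \emph{unsafe}. For $0<2\rho<g\le D/8$, a layout is \emph{$(g,\rho)$-sparse} if it has one goal, all radii are at most $\rho$, and the centers are $g$-separated.
\end{definition}

We treat the robot as a point. A ball-shaped robot is covered by adding its radius to all the radii, and disjointness then says that it fits between any two regions.

\subsection{Objectives}

The robot begins at rest at the center of the start. Its task is
\[
\varphi_T=\square_{[0,\infty)}\neg\,\mathrm{obs}\ \wedge\ \bigwedge_j\Diamond_{[0,T]}\,\mathrm{goal}_j .
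\]
That is, it must never touch an unsafe ball and must enter every goal by time $T$. The \emph{deadline} of a layout is the infimum of the $T$ for which some causal controller, which knows the layout, enforces $\varphi_T$ and the constraints for every disturbance. Without obstacles, crossing $\mathcal C$ takes time of order
\[
T_0\coloneqq D/\nu+\sqrt{D/a}.
\]

\subsection{Problem Statement}

\begin{problem}
Determine the order of the supremum of the deadline over:
\begin{enumerate}
\item layouts with at most $k$ goals and at most $m$ unsafe balls, denoted by $\T(k,m)$;
\item $(g,\rho)$-sparse layouts with at most $m$ unsafe balls, denoted by $\T_{g,\rho}(m)$;
\item all $(g,\rho)$-sparse layouts, denoted by $\T_{g,\rho}$.
\end{enumerate}
\end{problem}

\section{Main Results}\label{sec:main}

The solution has four steps:
\begin{enumerate}
\item A thin tube reduces the upper bounds to the design of nominal trajectories (Section \ref{sec:tube}).
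\item We construct fast nominal trajectories near random segments (Section \ref{sec:plan}).
\item We construct layouts in which every fast trajectory collides (Section \ref{sec:trap}).
\item We combine these constructions into bounds on the deadlines (Section \ref{sec:thm}).
\end{enumerate}

\subsection{Feedback Control Design}\label{sec:tube}

A \emph{move} is a trajectory $\overline\chi$ of finite duration in the interior of $\mathcal W$ that begins and ends at rest and satisfies $\|\dot{\overline\chi}\|\le\nu/2$ and $\|\ddot{\overline\chi}\|\le a$. It is \emph{safe} if it avoids the unsafe balls. Moves can be reversed, concatenated, and extended by remaining at rest. By Assumption \ref{as:a}, a move is generated by a nominal input $\overline u(t)\in\mathcal U\ominus\B(0,\sigma)$. By Assumption \ref{as:J}, this input is a continuous function of $(\overline\chi,\dot{\overline\chi},\ddot{\overline\chi})$, so it is measurable.

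\begin{lemma}\label{le:tube}
Let $\overline\chi$ be a move from the initial state, and put $\widetilde e\coloneqq\chi-\overline\chi$. For all sufficiently small $\varepsilon>0$, the law
\begin{equation}\label{eq:law}
u=\overline u-\frac{\sigma}{\varepsilon}\big(\widetilde e+\dot{\widetilde e}\big)
\end{equation}
satisfies the constraints and keeps $\|\widetilde e\|\le\varepsilon$ for all times and all disturbances.
\end{lemma}

\begin{proof}
Put $\zeta\coloneqq\widetilde e+\dot{\widetilde e}$, so that $\dot{\widetilde e}=-\widetilde e+\zeta$. As long as $\|\zeta\|\le\varepsilon$, we have $\|\widetilde e\|\le\varepsilon$, $\|\dot{\widetilde e}\|\le2\varepsilon$ and $\|u-\overline u\|\le\sigma$. The constraints then hold if $\varepsilon$ is small. Let $L_f$ be a Lipschitz constant of $f$. Integrating $\partial f/\partial u$ along the segment from $\overline u$ to $u$ gives
\[
\zeta^\top\dot\zeta\le\|\zeta\|\Big[(2+3L_f)\varepsilon+\widetilde d-\underline J\sigma\|\zeta\|/\varepsilon\Big].
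\]
If $(2+3L_f)\varepsilon<\underline J\sigma-\widetilde d$, the bracket is negative when $\|\zeta\|$ is close to $\varepsilon$. Since $\zeta(0)=0$, the norm never reaches $\varepsilon$.
\end{proof}

\begin{remark}
The law \eqref{eq:law} is that of \cite{ND}, where the certified tube radius is never below $\widetilde d$. The sharper estimate is the standard boundary-layer argument of sliding control; compare \cite{LSH}. A safe move stays at a positive distance from the unsafe balls. Hence \emph{the duration of any safe move from the initial state through the centers of the goals bounds the deadline}.
\end{remark}

From now on, the proofs use a unit of time in which $a=1$. For sparse layouts we also take $g=1$ and write $\delta\coloneqq\rho/g<1/2$.

\subsection{Nominal Trajectory Design}\label{sec:plan}

The first maneuver stops at each ball that it meets and goes around it.

\begin{lemma}\label{le:detour}
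Consider some balls of a layout, and a polygonal path in the interior of $\mathcal W$ whose endpoints lie outside them. Suppose that the edge $e$ meets $N_e$ of these balls. Then a move that avoids them joins the endpoints in time
\[
\lesssim\sum_e\Big(|e|/\nu+\sqrt{|e|(1+N_e)}\Big).
\]
\end{lemma}

\begin{proof}
Enlarge the balls so slightly that they remain disjoint and interior to $\mathcal W$, miss the endpoints, and meet the same edges. Follow the path. On reaching an enlarged ball, take a shortest great-circle arc on its boundary to the last point of the path in that ball, and continue from there. The resulting route avoids the original balls.

Stop at both ends of every segment and arc of the route. On a part of length $l$, use tangential acceleration at most $1/5$ and speed at most $\nu/2$. This takes time $\lesssim l/\nu+\sqrt l$, and the squared speed is at most $l/5$. An arc has radius at least $l/\pi$, so the total acceleration is at most $(1+\pi)/5<1$.

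The entry and exit points cut the edge $e$ into at most $2N_e+1$ pieces. Each arc is at most $\pi/2$ times as long as the pieces that it replaces. Subadditivity of the square root and the Cauchy--Schwarz inequality on each edge give the bound.
\end{proof}

In a sparse layout, a segment of length $O(1)$ meets $O(1)$ balls. Two safe points near $\mathcal C$ at distance $O(1)$ can therefore be joined in time $\lesssim1/\nu+1$. We call this a \emph{hop}.

The second maneuver passes many balls with one smooth change of lane. Given $L$, $w$ and a unit vector $\omega$, define a cylinder and an occupancy threshold by
\[
\mathcal Z_w(x,\omega)\coloneqq\{x+t\omega+z:\ |t|\le2L,\ z\perp\omega,\ \|z\|\le2w\},
\qquad \tau(w)\coloneqq\frac14\Big(\frac{w}{4\delta}\Big)^{n-1}.
\]

\begin{lemma}\label{le:weave}
Let $\delta\le w\le1/4$ and $L\ge1$, and let $[x,x+\lambda\omega]\subset\mathcal C$ be a segment in a sparse layout. Suppose that $\mathcal Z_w(x+jL\omega,\omega)$ contains at most $\tau(w)$ unsafe centers for every integer $j$ with $0\le jL<\lambda$. Then a safe move leads from within $w$ of $x$ to within $w$ of $x+\lambda\omega$ in time
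\[
\lesssim\lambda/\nu+\sqrt\lambda+\lambda\sqrt w/L .
\]
\end{lemma}

\begin{proof}
Let $Z$ be the ball of radius $w$ in $\omega^\perp$, with its uniform probability measure $\mu$. For $z_0,z_1,\ldots\in Z$, consider the curve $x+t\omega+\eta(t)$, where
\[
\eta\big((j+s)L\big)\coloneqq z_j+(3s^2-2s^3)(z_{j+1}-z_j),\qquad 0\le s\le1 .
\]
It is continuously differentiable, with $\|\eta'\|\le3w/L\le1$ and $\|\eta''\|\le12w/L^2$.

Suppose that piece $j$ meets an unsafe ball with center $x+t_0\omega+z$, where $z\perp\omega$. This center lies in the $j$-th cylinder. Moreover, $\|\eta(t_*)-z\|\le2\delta$, where $t_*$ is the point of $[jL,(j+1)L]$ nearest to $t_0$. One of $z_j,z_{j+1}$ has weight at least $1/2$ in $\eta(t_*)$. The pairs $(z_j,z_{j+1})$ that cause this collision therefore have product measure at most $(4\delta/w)^{n-1}$. Summing over the centers, the pairs for which piece $j$ is unsafe have measure at most $1/4$.

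Let $G_0\coloneqq Z$, and let $G_{j+1}$ be the relatively open set of points that a safe piece $j$ joins to some point of $G_j$. All pairs in $G_j\times(Z\setminus G_{j+1})$ are unsafe, so
\[
\mu(G_j)\big(1-\mu(G_{j+1})\big)\le1/4 .
\]
By induction, $\mu(G_j)\ge1/2$ at every node. Hence a safe curve exists.

Take the parameter $t$ from $0$ to $\lambda$, rest to rest, with $|\ddot t|\le1/4$ and $|\dot t|\le U\coloneqq\min\{\nu/4,L/(5\sqrt w)\}$. The speed is at most $\nu/2$, the acceleration is at most $\sqrt2/4+12/25<1$, and the duration is at most $\lambda/U+4\sqrt\lambda$.
\end{proof}

Narrower lanes are faster, but their cylinders may be crowded. The next lemma shows that few are. Its proof is an instance of the high--low frequency method of Guth, Solomon and Wang \cite{GSW}.

\begin{lemma}\label{le:crowd}
Let $X\subset\R^n$ be a $1$-separated set of at most $m$ points, let $0<w\le1\le L$, and put $M\coloneqq Lw^{n-1}$. There is a constant $C_0$ such that, for every $\tau\ge C_0M$, the pairs $(x,\omega)$ with $|X\cap\mathcal Z_w(x,\omega)|>\tau$ have measure $\lesssim mM/\tau^2$.
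\end{lemma}

\begin{proof}
Let $\mu$ be the counting measure of $X$. Put $\Gamma(x)\coloneqq e^{-\pi\|x\|^2}$ and
\[
G_\omega(t\omega+z)\coloneqq e^{-\pi(t^2/L^2+\|z\|^2/w^2)},\qquad z\perp\omega .
\]
The number of points in the cylinder is at most $e^{8\pi}(G_\omega*\mu)(x)$. Separation gives $\Gamma*\mu\lesssim1$, and hence $G_\omega*\Gamma*\mu\lesssim M$. If $C_0$ is large, the function $F_\omega\coloneqq G_\omega*(\mu-\Gamma*\mu)$ is therefore $\gtrsim\tau$ at each pair in question. By Chebyshev's inequality, it suffices to prove $\iint F_\omega^2\,dx\,d\omega\lesssim mM$.

Since $L\ge w$, the Fourier transform of $G_\omega$ satisfies
\[
\int|\widehat G_\omega(\xi)|^2d\omega
\le M^2e^{-\pi w^2\|\xi\|^2}\int e^{-\pi L^2(\xi^\top\omega)^2}d\omega
\lesssim\frac{M^2e^{-\pi w^2\|\xi\|^2}}{L\|\xi\|}.
\]
For $K\ge1$, separation also gives
\[
\int_{\|\xi\|\le K}|\widehat\mu|^2d\xi
\lesssim\int|\widehat\mu|^2e^{-\pi\|\xi\|^2/K^2}d\xi
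=K^n\sum_{y,y'\in X}e^{-\pi K^2\|y-y'\|^2}\lesssim K^nm .
\]
Finally, $(1-\widehat\Gamma(\xi))^2/\|\xi\|\lesssim\min\{1,1/\|\xi\|\}$. Plancherel's theorem and a decomposition into dyadic shells yield
\[
\iint F_\omega^2\,dx\,d\omega\lesssim\frac{mM^2}{L}\sum_{K=1,2,4,\dots}K^{n-1}e^{-\pi w^2K^2/4}
\lesssim\frac{mM^2}{Lw^{n-1}}=mM .\qedhere
\]
\end{proof}

We now fix
\[
L\coloneqq c_0\delta^{1-n},\qquad\text{so that}\qquad Lw^{n-1}=4^nc_0\,\tau(w).
\]
Here $c_0$ is a small constant. Choose $\delta_0\in(0,1/4]$ such that $L\ge1$ for $\delta\le\delta_0$. For such $\delta$, a cylinder $\mathcal Z_{1/4}$ contains $O(L)$ centers. Thus, if $c_0$ is small enough, Lemma \ref{le:weave} \emph{always} applies with $w=1/4$, and Lemma \ref{le:crowd} applies with $\tau=\tau(w)$.

A \emph{random edge} of a cube $Q\subseteq\mathcal C$ joins a uniform point of $Q$ to an independent uniform point of one of the $2^n$ dyadic children of $Q$.

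\begin{lemma}\label{le:edge}
Let $e$ be a random edge of a cube $Q$ of side $\ell$.
\begin{enumerate}
\item[(i)] A ball of radius $r$ meets $e$ with probability $\lesssim(r/\ell)^{n-1}$. If $m_Q$ balls of a layout meet $Q$, the expected number that meet $e$ is $\lesssim m_Q^{1/n}$.
\item[(ii)] Let the layout be sparse with at most $m$ unsafe balls, and let $\delta\le\delta_0$ and $\ell\ge1$. Put $\Phi\coloneqq\delta^{n-1}m^{1/(2n)}$. Then a safe move leads from within $1$ of one end of $e$ to within $1$ of the other, in expected time $\lesssim\ell/\nu+\sqrt\ell\,(1+\Phi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be the first endpoint of $e$ and $\omega$ its direction. Polar coordinates about $x$ show that $(x,\omega)$ has density $\lesssim\ell^{-n}$.

(i) For fixed $\omega$, the points $x\in Q$ whose line meets the ball have volume $\lesssim\ell r^{n-1}$. This proves the first claim. A ball of radius $r_i$ that meets $Q$ contains a ball of radius $\min\{r_i,\ell\}$ that meets $Q$. These smaller balls are disjoint and lie within $2\ell$ of $Q$, so
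\begin{equation}\label{eq:pack}
\sum_i\min\{r_i/\ell,1\}^n\lesssim1 .
\end{equation}
H\"older's inequality gives $\sum_i\min\{r_i/\ell,1\}^{n-1}\lesssim m_Q^{1/n}$.

(ii) Put $w\coloneqq m^{1/n}/\ell$, and note that $\ell\sqrt w/L\asymp\sqrt\ell\,\Phi$. If $w>1/4$, apply Lemma \ref{le:weave} with width $1/4$. If $w<\delta$, then by (i) the expected number of unsafe balls that meet $e$ is
\[
\lesssim m(\delta/\ell)^{n-1}=m^{1/n}(\delta w)^{n-1}\le\Phi^2 .
\]
Extend $e$ to safe endpoints by two edges of length at most $1$, and apply Lemma \ref{le:detour} and Jensen's inequality.

Now let $\delta\le w\le1/4$. Cut $e$ at the points $x+jL\omega$. Call piece $j$ \emph{crowded} if $\mathcal Z_w(x+jL\omega,\omega)$ contains more than $\tau(w)$ unsafe centers. Let $N\lesssim\ell$ be the number of crowded pieces. Apply Lemma \ref{le:weave} with width $1/4$ to each crowded piece, and with width $w$ to each maximal run of other pieces. Join these at most $2N+1$ moves by hops. By the Cauchy--Schwarz inequality, the total time is
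\[
\lesssim\ell/\nu+\sqrt{\ell(1+N)}+\ell\sqrt w/L .
\]
If $\ell<L$, then $N=O(1)$. Otherwise there are $O(\ell/L)$ pieces. Each pair $(x+jL\omega,\omega)$ has density $\lesssim\ell^{-n}$, so Lemma \ref{le:crowd} gives
\[
\mathbb E N\lesssim\frac{\ell}{L}\,\ell^{-n}\,\frac{mLw^{n-1}}{\tau(w)^2}
\asymp\frac{m\,\delta^{2n-2}}{(\ell w)^{n-1}}=\Phi^2 .
\]
Jensen's inequality completes the proof.
\end{proof}

\subsection{Worst-case Workspace Design}\label{sec:trap}

For the lower bounds we set $d=0$. We use only that the robot starts at rest and that $\|\dot\chi\|\le\nu$ and $\|\ddot\chi\|\le A$. The basic object is a finite set that blocks one broad lane in each direction.

\begin{definition}\label{de:trap}
Let $R\ge1$ and $0<\delta<1/2$. A $1$-separated set $P\subset\B(0,20R)$ is an \emph{$(R,\delta)$-trap} if every unit vector $\omega$ has an offset $o_\omega\in\R^n$ with the following property. Each unit-speed curve $\gamma:[-3R,3R]\to\R^n$ satisfying
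\begin{equation}\label{eq:lane}
\|\gamma(s)-o_\omega-s\omega\|\le\frac R5,\qquad
\|\gamma'(s)-\omega\|\le\frac1{10},\qquad
\|\gamma''(s)\|\le\frac1{300R}
\end{equation}
comes within distance $\delta$ of $P$.
\end{definition}

\begin{lemma}\label{le:limit}
Let $P$ be an $(R,\delta)$-trap.
\begin{enumerate}
\item[(i)] There are a $1$-separated set $X\subset\R^n$ and a number $S$ with $R\le S\lesssim R$ such that the following holds. Whenever $\|\dot\chi(t)\|>2\sqrt{AS}$, the robot has already come within $\delta$ of $X\cap\B(\chi(t),S+1)$.
\item[(ii)] If $D\ge8$, some $(1,\delta)$-sparse layout with $\lesssim|P|(D/R)^n$ unsafe balls has deadline $\gtrsim T_0+D/\sqrt R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Scaling Proposition \ref{pr:SW} gives a $41R$-separated set $Y$ and a constant $H$ such that every segment of length $HR$ passes within $R/10$ of $Y$. Put $X\coloneqq Y+P$, which is $1$-separated, and $S\coloneqq300(H+6)^2R$.

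Suppose that $\|\dot\chi(t)\|>2\sqrt{AS}$. Then $t>\sqrt{S/A}$, and the speed was at least $\sqrt{AS}$ during the last $\sqrt{S/A}$ units of time. The path traced in that period has length at least $S$ and curvature at most $1/S$. Let $\gamma:[0,(H+6)R]\to\R^n$ be its final portion, parametrized by arc length, and put $\omega\coloneqq\gamma'(0)$. By the choice of $S$,
\[
\|\gamma(s)-\gamma(0)-s\omega\|\le R/10,\qquad\|\gamma'(s)-\omega\|\le1/10 .
\]
For some $s_1\in[3R,(H+3)R]$, the point $\gamma(0)+s_1\omega-o_\omega$ is within $R/10$ of a point $y\in Y$. The curve $s\mapsto\gamma(s_1+s)-y$ then satisfies \eqref{eq:lane}. Thus $\gamma$ comes within $\delta$ of a point of $y+P$, and this point lies in $\B(\chi(t),S+1)$.

(ii) Give all balls radius $\delta$. Center the goal at the center $y_0$ of $\mathcal C$, and the start at distance $3D/8$ from $y_0$. The deadline is then $\gtrsim T_0$. If $D<48S$, this suffices without unsafe balls, because $D/\sqrt R\lesssim\sqrt D$.

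Otherwise, place unsafe balls at the points $x\in X$ with $1\le\|x-y_0\|\le D/4$. They come from $O((D/R)^n)$ copies of $P$. The robot must cross the shell $D/16\le\|\chi-y_0\|\le D/8$. For $\chi$ in this shell, every point of $X\cap\B(\chi,S+1)$ is an unsafe center. By (i), the speed there is at most $2\sqrt{AS}\lesssim\sqrt R$.
\end{proof}

The first trap consists of concentric spheres. The tangency estimate behind it is the one by which Bambah and Chowla \cite{BC} find a lattice point near every large circle. Here the rows are curved and the path is nearly straight.

\begin{lemma}\label{le:spheres}
Put $\Lambda\coloneqq1$ for $n=2$ and $\Lambda\coloneqq\log(1/\delta)$ for $n\ge3$. For every $0<\delta<1/2$, there is an $(R,\delta)$-trap with $\sqrt R\lesssim\Lambda\delta^{1-n}$.
\end{lemma}

\begin{proof}
Let $\lambda\coloneqq2$ for $n=2$. For $n\ge3$, let $\lambda\coloneqq C_1\delta^{2-n}\log(1/\delta)$ with a large constant $C_1$. Put $R\coloneqq\lceil(20\lambda/\delta)^2\rceil$.

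\smallskip\noindent\textbf{Construction}: For each integer $r\in[R,2R]$, we choose a $1$-separated set $P_r$ on the sphere of radius $r$ about the origin, such that every great-circle arc of length $\lambda$ passes within $\delta/2$ of $P_r$. For $n=2$, take $\lceil\pi r\rceil$ equally spaced points.

For $n\ge3$, take a Poisson process of unit intensity on the sphere, and retain the points that have no other point within distance $1$. A given arc contains $\lfloor\lambda/5\rfloor$ unit subarcs separated by gaps of length $4$. Let $\mathcal N_i$ be their $\delta/4$-neighborhoods on the sphere. Each $\mathcal N_i$ has area $\gtrsim\delta^{n-2}$. The $1$-neighborhoods of the $\mathcal N_i$ are disjoint and have area $O(1)$. With probability $\gtrsim\delta^{n-2}$, independently for different $i$, the $1$-neighborhood of $\mathcal N_i$ contains exactly one Poisson point and this point lies in $\mathcal N_i$. Such a point is retained. Hence the probability that no retained point lies within $\delta/4$ of the arc is at most $\exp(-c\lambda\delta^{n-2})=\delta^{cC_1}$.

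Discretizing the initial point and direction gives at most $(R/\delta)^C$ arcs that approximate all arcs to within Hausdorff distance $\delta/4$. Since $\log(R/\delta)\lesssim\log C_1+\log(1/\delta)$, a union bound provides $P_r$ when $C_1$ is large. In every dimension, $P\coloneqq\bigcup_rP_r$ is $1$-separated.

\smallskip\noindent\textbf{Collision Analysis}: Choose $o_\omega\perp\omega$ with $\|o_\omega\|=3R/2$, and let $\gamma$ satisfy \eqref{eq:lane}. Then $\|\gamma\|\ge1.3R$ everywhere, $\|\gamma(0)\|\le1.7R$, and $\|\gamma(s)\|\ge2.3R$ for $|s|\ge2R$. Thus $\|\gamma\|$ attains its minimum $b\in[1.3R,1.7R]$ at some $s_*\in(-2R,2R)$.

Put $F\coloneqq\|\gamma\|^2/2$ and $r\coloneqq\lceil b\rceil$. On $[s_*,s_*+3\sqrt R]$ we have $\|\gamma\|\le2R$, so
\[
F'(s_*)=0,\qquad F''=1+\gamma^\top\gamma''\in[1/2,3/2].
\]
The function $F$ gains at least $9R/4$ on this interval, whereas $(r^2-b^2)/2\le2R$. Hence $\|\gamma(s_0)\|=r$ at some $s_0$ in the interval. The radial component of $\gamma'(s_0)$ is $F'(s_0)/r\in[0,9/(2\sqrt R)]$.

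Let $\beta$ be the unit-speed great circle that leaves $\gamma(s_0)$ along the tangential part of $\gamma'(s_0)$. Then $\|\gamma'(s_0)-\beta'(0)\|\le9/\sqrt R$, and both curves have curvature at most $1/R$. Since $s_0+\lambda\le3R$, we obtain for $0\le s\le\lambda$
\[
\|\gamma(s_0+s)-\beta(s)\|\le\frac{9\lambda}{\sqrt R}+\frac{\lambda^2}{R}\le\frac\delta2 .
\]
The arc $\beta([0,\lambda])$ passes within $\delta/2$ of $P_r$, so $\gamma$ passes within $\delta$ of $P$.
\end{proof}

The second trap uses fewer points. It is a slightly bent planar lattice, which has rows in many rational directions at once. Building a forest from shifted columns is an idea of Peres, reported in \cite{Bishop}.

\begin{lemma}\label{le:screen}
Let $n=2$, $0<\delta<1/2$, and let $1\le q\le1/\delta$ be an integer. There is $h\lesssim\log(2q)/(q\delta^2)$ such that, for every $R\ge hq^2$, there is an $(R,\delta)$-trap with $\lesssim hR$ points.
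\end{lemma}

\begin{proof}
Put
\[
\kappa\coloneqq\frac{\delta^2}{25q},\qquad \Delta\coloneqq\frac{20}{q^2},\qquad
K\coloneqq\lceil C\log(2q)\rceil,\qquad h\coloneqq\frac{20K\Delta}{\kappa}.
\]
We first construct $\phi:[0,h)\to\R$ with the following property:
\begin{itemize}
\item[$(*)$] if $y:[0,h]\to\R$ satisfies $|y'|\le2$ and $|y''|\le\kappa/20$, then $\operatorname{dist}(\phi(j)-y(j),\Z)\le\delta$ for some integer $j\in[0,h)$.
\end{itemize}

\noindent\textbf{Construction}: Divide $[0,h)$ into $K$ blocks of length $20\Delta/\kappa$, with midpoints $x_1,\dots,x_K$. On block $t$, put $\phi(x)\coloneqq\alpha_tx+\kappa(x-x_t)^2/2$. The numbers $\alpha_t$ are chosen as follows.

Call a real number \emph{good} if it is within $\Delta$ of a reduced fraction $p/b$ with $q/20<b\le q$. By Dirichlet's approximation theorem, every real number is within $1/(bq)$ of a reduced fraction $p/b$ with $b\le q$. The numbers that are not good therefore occupy a proportion at most $\sum_{b\le q/20}b\cdot2/(bq)\le1/10$ of each unit interval.

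For $y$ as in $(*)$, round $y'(x_t)$ down to $\beta_t\in\Delta\Z$. Consecutive values $y'(x_t)$ differ by at most $\Delta$, so at most $3q^2\cdot3^K$ sequences $(\beta_t)$ can arise. Choose the $\alpha_t$ independently and uniformly in $[0,1]$. For a fixed sequence, the probability that no $\alpha_t-\beta_t$ is good is at most $10^{-K}$. If $C$ is large, we can thus fix the $\alpha_t$ so that every sequence has an index $t$ with $\alpha_t-\beta_t$ good.

\smallskip\noindent\textbf{Collision Analysis}: Given $y$, take such an index $t$ and its fraction $p/b$. On block $t$, the function $\psi(x)\coloneqq\phi(x)-y(x)-px/b$ satisfies
\[
|\psi'(x_t)|\le2\Delta,\qquad \kappa/2\le\psi''\le3\kappa/2 .
\]
Hence $\psi'(x_*)=0$ at some $x_*$ within $4\Delta/\kappa$ of $x_t$. All points used below lie in the same block, since $2/\sqrt{\kappa b}+b\le46/\delta\le\Delta/\kappa$.

On $[x_*,x_*+2/\sqrt{\kappa b}]$, the function $\psi$ increases by at least $1/b$. So $\psi(x')=i/b$ for some $x'$ in this interval and some $i\in\Z$. Since $p$ and $b$ are coprime, there is an integer $j\in[x',x'+b]$ for which $b$ divides $pj+i$. Therefore
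\[
\operatorname{dist}(\phi(j)-y(j),\Z)\le|\psi(j)-\psi(x')|
\le\frac{3\kappa b}{2}\Big(\frac2{\sqrt{\kappa b}}+b\Big)
\le\frac{3\delta}5+\frac{3\delta}{50}<\delta .
\]
This proves $(*)$.

\smallskip\noindent\textbf{Assembly}: The bound $R\ge hq^2$ implies $R\ge h$ and $R\ge1/\kappa$. Define
\[
P_1\coloneqq\{(j,\phi(j)+i):\ i,j\in\Z,\ 0\le j<h,\ |\phi(j)+i|\le4R\}\subset\B(0,5R).
\]
Let $P_2$ be obtained from $P_1$ by exchanging the coordinates and then translating by $(11R,0)$. The set $P\coloneqq P_1\cup P_2$ is $1$-separated and has $\lesssim hR$ points.

If $|\omega_1|\ge|\omega_2|$, take $o_\omega\coloneqq0$. A curve satisfying \eqref{eq:lane} has $|\gamma_1'|>0.6$. It contains the graph of a function $y$ on $[0,h]$ with
\[
|y|\le3.2R,\qquad|y'|\le2,\qquad|y''|\le\frac{0.6^{-3}}{300R}\le\frac{\kappa}{20}.
\]
By $(*)$, it comes within $\delta$ of $P_1$. For the other directions, use $P_2$ and $o_\omega\coloneqq(11R,0)$.
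\end{proof}

\subsection{Optimal Deadlines}\label{sec:thm}

\begin{theorem}\label{th:count}
Suppose that Assumptions \ref{as:J} and \ref{as:a} hold. For $n\ge2$ and $1\le k\le m$,
\[
\T(k,m)\asymp k^{1-1/n}\Big(\frac D\nu+m^{1/(2n)}\sqrt{\frac Da}\Big).
\]
The upper bound is attained by the law \eqref{eq:law}, applied to a sequence of moves between centers of RoI in which no move touches a third region.
\end{theorem}

\begin{proof}
\textbf{Upper Bound}: Consider the half-open dyadic subcubes of $\mathcal C$ of levels $0,\dots,j_0$ that contain the center of the start or of a goal. Choose an independent uniform point in each. Join it to the point of the parent cube, and join each center to the point of its cube of level $j_0$. This gives a tree. A depth-first walk from the start uses each edge at most twice. Cut the walk at the centers, and apply Lemma \ref{le:detour} to each part, avoiding all balls other than the two at its ends. The cost of the edges incident to the centers tends to zero as $j_0\to\infty$.

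At level $j$ there are $q_j\le\min\{2^{jn},k+1\}$ cubes, of side $\ell=2^{-j}D$. A ball of radius at most $\ell$ meets $O(1)$ of them. By \eqref{eq:pack}, each cube meets $O(1)$ larger balls. Since there are at most $3m$ balls, the sum of $m_Q$ over this level is $\lesssim m$. By Lemma \ref{le:edge}(i) and the inequalities of Jensen and H\"older, the expected cost of the random edges of this level is
\[
\lesssim q_j\ell/\nu+\sqrt\ell\sum_Qm_Q^{1/(2n)}
\lesssim q_j\ell/\nu+\sqrt\ell\,q_j^{1-1/(2n)}m^{1/(2n)}.
\]
Splitting the sums at $2^j=k^{1/n}$ gives
\[
\sum_j2^{-j}q_j\lesssim k^{1-1/n},\qquad\sum_j2^{-j/2}q_j^{1-1/(2n)}\lesssim k^{1-1/n}.
\]
Some choice of the points does at least as well as the expectation.

\smallskip\noindent\textbf{Lower Bound}: The set $\{0\}$ is a $(1,1/4)$-trap, with $o_\omega=0$. Let $X$ and $S=O(1)$ be given by Lemma \ref{le:limit}(i). Choose the unit of length so that $D=c_1m^{1/n}$, with $c_1$ a small constant. If $D<24S$, then $m$ and $k$ are bounded, and one goal at distance $D/2$ from the start suffices.

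Otherwise, put unsafe balls of radius $1/4$ at the points of $X\cap[1,D-1]^n$. There are at most $m$ of them if $c_1$ is small. In the central cube $[D/3,2D/3]^n$, every safe trajectory has speed $\lesssim\min\{\nu,1\}$. Divide this cube into $q^n\le k$ equal cells, where
\[
q\coloneqq\lfloor\min\{k^{1/n},D/24\}\rfloor\asymp k^{1/n}.
\]
Place a small goal inside the unit ball about the center of each cell, and a small start outside the central cube, all disjoint from the unsafe balls. The robot travels at least $D/(6q)-1\ge D/(8q)$ in the interior of each cell. It therefore needs time $\gtrsim q^{n-1}(D/\nu+D)$. This is the claim, since $D\asymp m^{1/(2n)}\sqrt D$.
\end{proof}

\begin{theorem}\label{th:sparse}
Suppose that Assumptions \ref{as:J} and \ref{as:a} hold and that $0<2\rho<g\le D/8$. For $n\ge2$ and $m\ge1$,
\begin{equation}\label{eq:up}
\T_{g,\rho}(m)\lesssim T_0+\Big(\frac\rho g\Big)^{n-1}m^{1/(2n)}\sqrt{\frac Da}.
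\end{equation}
If $n=2$ and $1\le m\le(D/g)^2$, then moreover
\begin{equation}\label{eq:plane}
T_0+\frac{\Psi}{\sqrt{\log(D/g)}}\lesssim\T_{g,\rho}(m)\lesssim T_0+\Psi\log(D/g),
\end{equation}
where
\[
\Psi\coloneqq\min\bigg\{\frac\rho g\,m^{1/4}\sqrt{\frac Da},\ \sqrt{\frac{m\rho}a}\bigg\}.
\]
\end{theorem}

\begin{proof}
\textbf{Upper Bounds}: Use the random tree of the preceding proof with $k=1$, stopped at cubes whose side lies in $[1,2)$. The path from the start to the goal contains at most two random edges of each level.

If $\delta\le\delta_0$, traverse these edges by Lemma \ref{le:edge}(ii). Use hops to join the resulting moves to one another and to the two centers. Summing over the dyadic values $1\le\ell\le D$ gives \eqref{eq:up}. If $\delta>\delta_0$, then \eqref{eq:up} follows from Theorem \ref{th:count}.

For $n=2$, Lemma \ref{le:edge}(i) shows that a random edge meets $\lesssim m\delta/\ell$ unsafe balls in expectation. By Lemma \ref{le:detour}, its expected cost is $\lesssim\ell/\nu+\sqrt\ell+\sqrt{m\delta}$. Summation gives the alternative bound $T_0+\sqrt{m\delta}\log D$. Together with \eqref{eq:up}, this proves the upper bound in \eqref{eq:plane}.

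\smallskip\noindent\textbf{Lower Bound}: Put $s\coloneqq D/\sqrt m\ge1$. Apply Lemma \ref{le:screen} with
\[
q\coloneqq\lfloor\min\{s,1/\delta\}\rfloor,\qquad R\coloneqq C_2hs^2\ge hq^2 .
\]
The layout of Lemma \ref{le:limit}(ii) has $\lesssim hR(D/R)^2=m/C_2$ unsafe balls. This number is at most $m$ if the constant $C_2$ is large. The deadline is $\gtrsim T_0+D/\sqrt R$, and
\[
\frac D{\sqrt R}\asymp\sqrt{\frac mh}\gtrsim\frac{\delta\sqrt{mq}}{\sqrt{\log(2q)}}
\gtrsim\frac{\min\{\delta m^{1/4}\sqrt D,\ \sqrt{m\delta}\}}{\sqrt{\log D}} .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:speed}
Suppose that Assumptions \ref{as:J} and \ref{as:a} hold and that $0<2\rho<g\le D/8$. Let $V=\sqrt{ag}\,(g/\rho)^{n-1}$. For $n=2$,
\[
\T_{g,\rho}\asymp T_0+\frac DV .
\]
For $n\ge3$,
\[
T_0+\frac{D}{V\log(g/\rho)}\lesssim\T_{g,\rho}\lesssim T_0+\frac DV .
\]
The lower bounds are attained by layouts in which all radii equal $\rho$.
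\end{theorem}

\begin{proof}
A $g$-separated subset of $\mathcal C$ has $\lesssim(D/g)^n$ points, so the upper bounds follow from \eqref{eq:up}. The lower bounds follow from Lemma \ref{le:limit}(ii), applied to the trap of Lemma \ref{le:spheres}.
\end{proof}

\begin{remark}
The lower bounds apply to every disturbance-free trajectory that reaches the goals safely, including a predicted one. The navigation theorem of \cite{ND} assumes that the terminal set can be reached within the prediction horizon. If the terminal positions lie in the goal, this assumption requires a horizon $\gtrsim m^{1/(2n)}\sqrt{D/a}$ in the worst layout, whatever the cost function and the tube.
\end{remark}

\begin{remark}
Theorem \ref{th:speed} gives the separation needed to keep a schedule. Let $n=2$ and $D\ge\nu^2/a$. The regions then cost only a constant factor in time, in every $(g,\rho)$-sparse layout, if and only if
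\[
g\gtrsim(\nu^2\rho^2/a)^{1/3}.
\]
For a fast robot this is much stronger than the condition $g>2\rho$ under which it fits.
\end{remark}

\section{Comparison with Random Workspaces}\label{sec:rand}

Tests on randomly scattered regions can miss the limit \eqref{eq:V}. Such layouts allow a speed that is larger by the factor $\sqrt{g/\rho}$, up to a logarithm.

\begin{proposition}
Suppose that Assumptions \ref{as:J} and \ref{as:a} hold, and fix the start and the goal. Let the unsafe centers of a $(g,\rho)$-sparse layout be any subset of a Poisson process of intensity $g^{-n}$. There is a constant $C$ such that, if $w\coloneqq C\rho\,[\log(D/g)]^{1/(n-1)}\le g/4$, then with probability $1-O(g/D)$ the deadline is
\[
\lesssim T_0+\frac DV\sqrt{\frac wg}.
\]
\end{proposition}

\begin{proof}
Take $g=1$. For large $C$, the hypothesis implies $\delta\le\delta_0$. Each cylinder $\mathcal Z_w$ has volume $\lesssim Lw^{n-1}$, so its volume is at most $\tau(w)/6$ if $c_0$ is small. By the Chernoff bound, it contains more than $\tau(w)$ Poisson points with probability at most $2^{-\tau(w)}\le D^{-2}$. There are $O(D)$ cylinders along the segment from the start to the goal. A union bound, Lemma \ref{le:weave} and two hops give the claim.
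\end{proof}

\section{Conclusions and Future Research}\label{sec:con}

We have determined, up to constants, the worst-case deadline for visiting $k$ goals among $m\ge k$ disjoint unsafe balls, and the worst-case cruising speed among separated discs in the plane. Tube-based feedback around suitable nominal trajectories attains both. We do not claim that the quadratic-cost predictive controller of \cite{ND} finds these trajectories.

Three gaps remain. The logarithm in Theorem \ref{th:speed} for $n\ge3$ comes only from the random sets $P_r$ of Lemma \ref{le:spheres}. The planar bounds \eqref{eq:plane} also differ by logarithmic factors. Finally, for $n\ge3$ we have not shown that \eqref{eq:up} is sharp when $m$ is much smaller than $(D/g)^n$. Robots with bounded jerk, and layouts that are discovered on-line, are further natural directions.

\end{document}
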